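\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cco}{\overline{\operatorname{co}}}
\newcommand{\spn}{\operatorname{span}}

\title{An Elementary Proof of the Criteria for\\ Finite Codimensional Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear evolution equations in Hilbert spaces, with bounded control operators and $L^p$ controls ($1<p\le\infty$), Liu, L\"u and Zhang showed that finite codimensional exact controllability is equivalent to the finite codimensionality condition of Pontryagin's maximum principle, and to two estimates for the adjoint equation. In this Note, we give a short self-contained proof of their theorem. It uses neither Baire's theorem and its consequences, nor the closed range theorem, Peetre's lemma or weak compactness. The controls are obtained by summing a geometrically convergent series. The wave and heat equations serve as examples.

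\medskip
\noindent{\bf R\'esum\'e.}
Pour les \'equations d'\'evolution lin\'eaires dans les espaces de Hilbert, avec op\'erateurs de contr\^ole born\'es et contr\^oles $L^p$ ($1<p\le\infty$), nous donnons une preuve courte et \'el\'ementaire des crit\`eres de contr\^olabilit\'e exacte en codimension finie de Liu, L\"u et Zhang. Les \'equations des ondes et de la chaleur servent d'exemples.
\end{abstract}

\section{Introduction}

Many controllability problems are solved by proving an estimate for an adjoint equation. When the estimate holds only up to a compact term, finitely many directions of the state space may be out of reach. Liu, L\"u and Zhang \cite{LLZ1} stated a theorem which makes this precise and links it to optimal control. The purpose of this Note is to prove their theorem by simpler means.

Let $Y$ and $U$ be real Hilbert spaces, each identified with its dual. (For complex scalars, take real parts of the inner products below.) For $D\subset Y$, the symbols $\spn D$ and $\cco D$ stand for the \emph{closed} linear span and the closed convex hull of $D$. A subspace $Y_0$ is finite codimensional if $\dim(Y/Y_0)<\infty$. Fix $T>0$ and $p\in(1,\infty]$, and put $\cU_p=L^p(0,T;U)$. The control system is
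\begin{equation}\label{state}
y_t(t)=Ay(t)+F(t)y(t)+B(t)u(t),\quad t\in(0,T],\qquad y(0)=y_0,
\end{equation}
where $A$ generates a $C_0$-semigroup $S(\cdot)$ on $Y$, $F\in L^\infty(0,T;\mathcal L(Y;Y))$ and $B\in L^\infty(0,T;\mathcal L(U;Y))$. We write $y(\cdot\,;y_0,u)$ for its mild solution, and set
\[
Lu=y(T;0,u),\qquad \cR=L(\cU_p).
\]
Thus $\cR$ is the set of states reachable from the origin. By Gronwall's inequality, $L$ is a bounded linear operator from $\cU_p$ to $Y$. The next two definitions are those of \cite{LLZ1}.

\begin{definition}\label{d1}
A set $M\subset Y$ is \emph{finite codimensional} in $Y$ if, for some $x_0\in\cco M$, the subspace $\spn(M-x_0)$ is finite codimensional and $\cco(M-x_0)$ has nonempty interior relative to it.
\end{definition}

\begin{definition}\label{d2}
System \eqref{state} is \emph{finite codimensional exactly controllable} at time $T$ if the subspace $\cR$ is finite codimensional.
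\end{definition}

Definition \ref{d1} comes from optimal control with endpoint constraints. In infinite dimensions the multipliers in Pontryagin's maximum principle may all vanish, and a condition of this kind rules that out (\cite{Fa,LY}). The theorem of \cite{LLZ1} reduces the condition to Definition \ref{d2} and to estimates for the adjoint equation.

The detailed proof appeared in \cite[Theorems 3.1--3.3]{LLZ2}. It establishes three separate equivalences, using Baire's theorem, Hahn--Banach extension, uniform boundedness, weak compactness and a compactness--uniqueness argument. An abstract version is in \cite[Section 3]{LLZZ}. It passes through semi-Fredholm theory, that is, through the property that the adjoint operator has finite-dimensional kernel and closed range. Along this route the theorem follows from Peetre's lemma \cite[Lemma 3]{Pe}, the closed range theorem and the open mapping theorem, and the work is done inside those three results. Peetre's lemma also underlies the related results of \cite{DO} and, for null controllability, of \cite{Ol}.

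Our proof takes about a page and needs none of those three results. Beyond elementary Hilbert space geometry and H\"older's inequality, it uses one fact: a compact operator maps bounded weakly null sequences to norm null sequences. The main point is to prove the observability estimate on $\overline{\cR}$ itself, where no subsequence has to be extracted. A single series then shows that $\cR$ is closed, bounds the cost of the controls, and gives the interior point required in Definition \ref{d1}. The case $p=\infty$ needs no separate treatment. We do use the inner product of $Y$, so we recover the theorem of \cite{LLZ1} in full, but not its extension to reflexive Banach spaces in \cite{LLZ2}.

The individual devices are classical. Testing an estimate on weakly null unit vectors is the idea behind Wolf's singular sequences \cite{Wo} and compactness--uniqueness arguments. Orthonormal sequences replace Baire's theorem in a similar way in \cite{Ha}. Successive correction of the error is the elementary half of Banach's proof of the open mapping theorem, and the contraction estimate \eqref{contr} is the one used by Zarantonello \cite{Za} for monotone operators. Our contribution is their arrangement into a direct proof.

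\section{Main result}

Let $\widetilde\cU\subset\cU_p$ be a bounded set whose closed convex hull has nonempty interior, and put $M=L(\widetilde\cU)$. For $z\in Y$, let $\phi$ be the mild solution of the adjoint equation
\begin{equation}\label{adj}
\phi_t(t)=-A^*\phi(t)-F(t)^*\phi(t),\quad t\in[0,T),\qquad \phi(T)=z.
\end{equation}
With $1/p+1/p'=1$, define the seminorm
\[
q(z)=|B(\cdot)^*\phi|_{L^{p'}(0,T;U)}.
\]

\begin{theorem}[Liu, L\"u and Zhang \cite{LLZ1}]\label{main}
In the above setting, the four statements below are equivalent.

{\bf (1)} $M$ is finite codimensional in $Y$.

{\bf (2)} System \eqref{state} is finite codimensional exactly controllable at time $T$.

{\bf (3)} For some finite codimensional subspace $\widetilde Y\subset Y$ and some $C>0$,
\[
|z|\le C\,q(z),\qquad\forall\,z\in\widetilde Y.
\]

{\bf (4)} For some compact operator $G$ from $Y$ to a Banach space $X$ and some $C>0$,
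\[
|z|\le C\big(q(z)+|Gz|_X\big),\qquad\forall\,z\in Y.
\]
\end{theorem}

The proof also shows that, when these statements hold, $\cR$ is closed and one may take $\widetilde Y=\cR$. Hence it makes no difference whether the subspaces in (2) and (3) are required to be closed.

The equations enter only through the usual duality formula
\begin{equation}\label{dual}
q(z)=\max_{|u|_{\cU_p}\le1}(Lu,z),\qquad z\in Y.
\end{equation}
To check it, let $y=y(\cdot\,;0,u)$ and $f=Fy+Bu$, so that
\[
y(t)=\int_0^tS(t-s)f(s)\,ds,\qquad
\phi(s)=S(T-s)^*z+\int_s^TS(t-s)^*F(t)^*\phi(t)\,dt.
\]
Fubini's theorem gives $\int_0^T(f,\phi)\,dt=(y(T),z)+\int_0^T(Fy,\phi)\,dt$. In other words, $(Lu,z)=\int_0^T(u,g)_U\,dt$ with $g=B^*\phi$. Now \eqref{dual} is H\"older's inequality. When $q(z)>0$, the maximum is attained at $u(t)=q(z)^{1-p'}|g(t)|_U^{p'-2}g(t)$, read as $0$ where $g(t)=0$. In particular,
\begin{equation}\label{hold}
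|(Lu,z)|\le|u|_{\cU_p}\,q(z)\qquad\text{and}\qquad q(z)\le\|L\|\,|z|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
We show that each of (1) and (2) implies (3), that (3) implies (4), and that (4) implies both (1) and (2).

\medskip
\noindent{\bf (1)$\Rightarrow$(3).}
Let $\widetilde Y=\spn(M-x_0)$ be as in Definition \ref{d1}. There are $x_1\in\cco M$ and $r>0$ such that $x_1+rz\in\cco M$ for every unit vector $z\in\widetilde Y$. Let $\kappa$ bound the norms of the controls in $\widetilde\cU$. By \eqref{hold}, $|(x,z)|\le\kappa q(z)$ for all $x\in M$, hence for all $x\in\cco M$. Therefore $r=(x_1+rz,z)-(x_1,z)\le2\kappa q(z)$, which is (3).

\medskip
\noindent{\bf (2)$\Rightarrow$(3).}
Write $Y=\cR+E$ with $\dim E<\infty$. If (3) fails, we can choose unit vectors $e_1,e_2,\dots$ in turn, with $e_n$ orthogonal to $E,e_1,\dots,e_{n-1}$ and $q(e_n)\le n^{-2}$. The vector $\sum_n e_n/n\in Y$ has the form $Lu+e$ with $e\in E$. Then \eqref{hold} gives $1/n=(Lu,e_n)\le|u|_{\cU_p}/n^2$ for all $n$, which is impossible.

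\medskip
\noindent{\bf (3)$\Rightarrow$(4).}
Since $q$ is continuous, we may assume that $\widetilde Y$ is closed. The orthogonal projection $G$ onto $\widetilde Y^\perp$ has finite rank, and
\[
|z|\le C\,q(z-Gz)+|Gz|\le C\,q(z)+(C\|L\|+1)|Gz|.
\]

\noindent{\bf (4)$\Rightarrow$(1) and (2).}
If $z_n\rightharpoonup0$ and $|z_n|=1$, then $Gz_n\to0$. So (4) implies that
\begin{equation}\label{sing}
\text{no weakly null sequence of unit vectors $z_n$ satisfies $q(z_n)\to0$.}
\end{equation}
By \eqref{dual}, $q$ vanishes on $\cR^\perp$. As orthonormal sequences are weakly null, \eqref{sing} gives $\dim\cR^\perp<\infty$. It also gives a constant $c>0$ such that
\begin{equation}\label{obs}
q(z)\ge c|z|,\qquad\forall\,z\in\overline\cR.
\end{equation}
Otherwise there would be unit vectors $z_n\in\overline\cR$ with $q(z_n)\to0$. Then $(y,z_n)\to0$ for $y\in\cR$ by \eqref{hold}, for $y\in\overline\cR$ by density, and trivially for $y\in\cR^\perp$. Thus $z_n\rightharpoonup0$, contrary to \eqref{sing}.

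Put $K=\|L\|+c$, $\tau=c/K^2$ and $\theta=(1-c^2/K^2)^{1/2}<1$. By \eqref{dual} and \eqref{obs}, each $z\in\overline\cR$ admits a control $v$ with $|v|_{\cU_p}\le|z|$ and $(Lv,z)\ge c|z|^2$. The vector $z-\tau Lv$ is again in $\overline\cR$, and
\begin{equation}\label{contr}
|z-\tau Lv|^2\le(1-2\tau c+\tau^2K^2)|z|^2=\theta^2|z|^2.
\end{equation}
Given $y\in\overline\cR$, start from $z_0=y$ and repeat this step, setting $z_{n+1}=z_n-\tau Lv_n$. Then $|v_n|_{\cU_p}\le|z_n|\le\theta^n|y|$. Hence $u=\tau\sum_{n\ge0}v_n$ converges in $\cU_p$, and
\begin{equation}\label{cost}
Lu=\sum_{n\ge0}(z_n-z_{n+1})=y,\qquad |u|_{\cU_p}\le C_1|y|,\quad\text{where } C_1=\frac{\tau}{1-\theta}.
\end{equation}
So $\cR=\overline\cR$. Since $\dim\cR^\perp<\infty$, this proves (2).

Finally, $\cco\,\widetilde\cU$ contains a closed ball with some center $u_0$ and radius $\rho>0$, and $L$ maps this ball into $\cco M$. With $x_0=Lu_0\in\cco M$, we deduce from \eqref{cost} and the closedness of $\cR$ that
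\[
\{y\in\cR:\ |y|\le\rho/C_1\}\subset\cco(M-x_0)\subset\spn(M-x_0)\subset\cR.
\]
Thus $\spn(M-x_0)=\cR$, and $0$ is interior to $\cco(M-x_0)$ in this subspace. This proves (1).
\end{proof}

\section{Two examples}

We illustrate the criteria on the two examples of \cite{LLZ1}, which arise in linear quadratic problems with a prescribed final state. Both conclusions are due to the authors of that paper, and neither is used in Section 2.

Let $\Omega\subset\mathbb R^N$ be a smooth bounded domain, $\omega\subset\Omega$ a nonempty open set with characteristic function $\chi_\omega$, $Q=\Omega\times(0,T)$ and $a\in L^\infty(Q)$. Consider
\begin{equation}\label{ex}
y_{tt}-\Delta y+a(x,t)y=\chi_\omega u\qquad\text{and}\qquad y_t-\Delta y=\chi_\omega u\qquad\text{in }Q,
\end{equation}
with homogeneous Dirichlet conditions and zero initial data. Here $p=2$, $U=L^2(\Omega)$, and $\widetilde\cU$ is the unit ball of $L^2(Q)$. Let $M_1\subset H_0^1(\Omega)\times L^2(\Omega)$ and $M_2\subset L^2(\Omega)$ be the corresponding sets of final states for the wave and the heat equation.

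For the wave equation, we assume that all solutions of $\psi_{tt}-\Delta\psi=0$ with homogeneous Dirichlet conditions satisfy
\begin{equation}\label{blr}
|(\psi(T),\psi_t(T))|_{L^2(\Omega)\times H^{-1}(\Omega)}\le C|\psi|_{L^2(\omega\times(0,T))}.
\end{equation}
This holds when $(\Omega,\omega,T)$ satisfies the geometric optics condition of \cite{BLR}.

\begin{proposition}
If \eqref{blr} holds, then $M_1$ is finite codimensional in $H_0^1(\Omega)\times L^2(\Omega)$ for every $a\in L^\infty(Q)$.
\end{proposition}

\begin{proof}
Write $y_a$, $L_a$ and $q_a$ to show the dependence on $a$. By \eqref{dual}, $q_a(z)=|L_a^*z|$, and \eqref{blr} reads $|z|\le Cq_0(z)$. The map $u\mapsto y_a$ is bounded from $L^2(Q)$ to $H^1(Q)$, hence compact into $L^2(Q)$. Since $(L_a-L_0)u$ is the final state of the free wave equation with zero initial data and source $-ay_a$, the operator $L_a-L_0$ is compact. So is its adjoint $G$, and $|z|\le Cq_0(z)\le C(q_a(z)+|Gz|)$. This is statement (4) of Theorem \ref{main}.
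\end{proof}

For the heat equation the answer is negative, even when $\omega=\Omega$.

\begin{proposition}
For all $\Omega$, $\omega$ and $T$ as above, $M_2$ fails to be finite codimensional in $L^2(\Omega)$.
\end{proposition}

\begin{proof}
Let $e_n$ be orthonormal Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $\lambda_n\to\infty$. Then $q(e_n)^2\le\int_0^Te^{-2\lambda_n(T-t)}\,dt\le1/(2\lambda_n)\to0$. Hence \eqref{sing} fails, and so do statements (4) and (1) of Theorem \ref{main}.
\end{proof}

\end{document}
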